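\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{A short proof of the convergence rates of Newton's method\\
for strongly self-concordant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsipinakis and Parpas established local quadratic rates for the pure and the
damped Newton method on strongly self-concordant functions. Their proof relies
on an averaged Hessian and a spectral lemma. We give a short proof directly
from the definition. The error in linearizing the gradient is itself the
gradient of a scalar function, and the one-variable Taylor formula bounds it in
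every local norm at once. Both rates then follow from a single inequality,
which holds for all damping parameters and is stronger than the original
estimates. For the pure method it reads
$\lambda(x_{k+1})\le \frac M2\lambda(x_k)^2$, where $\lambda$ is the Newton
decrement and $M$ is the constant of strong self-concordance.
\end{abstract}

\section{Introduction}

Newton's method does not depend on the choice of affine coordinates, and the
theory of self-concordant functions of Nesterov and Nemirovski
\cite{NN94,Nes18} provides an analysis with the same property. Progress is
measured there by the Newton decrement, the size of the gradient in the norm
determined by the current Hessian. The behavior of the decrement on this class
is well understood; its worst case after one step was studied by optimal
control in \cite{Hil20}.

Several smaller classes have since been considered. Strongly self-concordant
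functions were introduced by Rodomanov and Nesterov \cite{RN21}, who bounded
the decrement after a quasi-Newton step by comparing the Hessians at the two
ends of the step with their average along it. Hanzely et al.\ \cite{HKP22}
defined the intermediate class of semi-strongly self-concordant functions and
proved local quadratic convergence for a particular damping rule. Tsipinakis
and Parpas \cite{TP25} used the comparisons of \cite{RN21} to show that, under
strong self-concordance, the pure Newton method satisfies a better estimate
than the classical one, in a larger region. Their main theorem, which also
covers the damped method, is the subject of this paper.

These analyses estimate the new gradient in a norm other than the one that
defines the new decrement, and then pay a factor for changing the norm. We show
that under strong self-concordance the linearization error can be estimated in
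the right norm from the start. This leads to a proof of the theorem of
\cite{TP25} that uses no integrals, no eigenvalues and no case distinction, and
that removes the square-root factors from its statement. The idea behind it is
the symmetry of the third derivative, a standard tool for self-concordant
functions \cite[Appendix~1]{NN94}, which we use in a finite-difference form. A
related estimate is due to Bach \cite[Appendix~B]{Bac14}, who bounded the
Taylor remainder of the gradient by that of the function under a generalized
self-concordance condition.

\section{Preliminaries}

Throughout, $f:\R^n\to\R$ is twice differentiable and strictly convex. For
symmetric matrices, $A\preceq B$ means that $u^TAu\le u^TBu$ for every
$u\in\R^n$. The local norm at $x$ is
$\|u\|_x:=(u^T\nabla^2f(x)u)^{1/2}$.

\begin{definition}[\cite{RN21}]
We call $f$ \emph{strongly self-concordant} with constant $M>0$ when
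\begin{equation}\label{eq:ssc}
  \nabla^2f(p)-\nabla^2f(q)\preceq M\|p-q\|_z\,\nabla^2f(w)
  \qquad\text{for all } p,q,z,w\in\R^n .
\end{equation}
\end{definition}

We assume \eqref{eq:ssc} from now on. Every Hessian is then positive definite.
Indeed, if $u^T\nabla^2f(w)u=0$ for some $u\ne0$, then \eqref{eq:ssc} with
$q=w$ forces $u^T\nabla^2f(p)u=0$ for all $p$, contrary to strict convexity.
We may therefore define the Newton decrement
\[
  \lambda(x):=\bigl(\nabla f(x)^T\nabla^2f(x)^{-1}\nabla f(x)\bigr)^{1/2}
\]
and, for any $x_0\in\R^n$ and any damping parameters $\alpha_k\ge0$, the
Newton iterates
\begin{equation}\label{eq:newton}
  x_{k+1}=x_k-\frac{1}{1+\alpha_k}\nabla^2f(x_k)^{-1}\nabla f(x_k),
  \qquad k\in\N .
\end{equation}
We abbreviate $\lambda_k:=\lambda(x_k)$. The result to be proved is the
following.

\begin{theorem}[{\cite[Theorem~3.1]{TP25}}]\label{thm:TP}
The iterates \eqref{eq:newton} obey the following bounds for every $k\in\N$.
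\begin{enumerate}
\item For the pure step, $\alpha_k=0$,
\begin{equation}\label{eq:TPpure}
  \lambda_{k+1}\le\frac{\sqrt{1+M\lambda_k}}{2}\,M\lambda_k^2 .
\end{equation}
\item For the damped step, $\alpha_k=M\lambda_k$,
\begin{equation}\label{eq:TPdamped}
  \lambda_{k+1}\le
  \sqrt{\frac{1+2M\lambda_k}{1+M\lambda_k}}\;
  \frac{3+3M\lambda_k}{2+3M\lambda_k}\,M\lambda_k^2
  \le\frac{3\sqrt2}{2}\,M\lambda_k^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\section{Newton's step for strongly self-concordant functions}

We first bound the error made in linearizing the gradient. The essential
feature of the bound is that the point $z$ is arbitrary.

\begin{lemma}\label{lem:remainder}
For all $x,d,v,z\in\R^n$,
\begin{equation}\label{eq:remainder}
  v^T\bigl[\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\bigr]
  \le\frac M2\,\|d\|_x^2\,\|v\|_z .
\end{equation}
\end{lemma}

\begin{proof}
The vector in brackets is the gradient at $y=x$ of
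\[
  D(y):=f(y+d)-f(y)-\nabla f(y)^Td .
\]
Fix $y$ and put $\psi(t):=f(y+td)-f(x+td)$. Taylor's formula with Lagrange
remainder gives a $\theta\in(0,1)$ such that
\begin{align*}
  D(y)-D(x)&=\psi(1)-\psi(0)-\psi'(0)\\
  &=\frac12\,d^T\bigl[\nabla^2f(y+\theta d)-\nabla^2f(x+\theta d)\bigr]d
  \;\le\;\frac M2\,\|d\|_x^2\,\|y-x\|_z ,
\end{align*}
by \eqref{eq:ssc} with $w=x$. Take $y=x+\varepsilon v$, divide by
$\varepsilon>0$, and let $\varepsilon\to0$.
\end{proof}

Choosing $z$ to be the new iterate gives the progress of one step.

\begin{theorem}\label{thm:main}
For every $k\in\N$ and every $\alpha_k\ge0$, the iterates \eqref{eq:newton}
satisfy
\begin{equation}\label{eq:main}
  \lambda_{k+1}\le\frac{\alpha_k+\frac M2\lambda_k}{1+\alpha_k}\,\lambda_k .
\end{equation}
\end{theorem}

\begin{proof}
Let $H_k:=\nabla^2f(x_k)$, $d:=x_{k+1}-x_k$ and $r:=\|d\|_{x_k}$. By
\eqref{eq:newton},
\[
  \nabla f(x_k)+H_kd=-\alpha_kH_kd
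  \qquad\text{and}\qquad (1+\alpha_k)r=\lambda_k .
\]
Put $v:=H_{k+1}^{-1}\nabla f(x_{k+1})$, so that
$\|v\|_{x_{k+1}}=\lambda_{k+1}$. Inequality \eqref{eq:ssc} with $p=z=x_k$ and
$q=w=x_{k+1}$ says that $H_k\preceq(1+Mr)H_{k+1}$, and hence
$\|v\|_{x_k}\le(1+\frac M2r)\lambda_{k+1}$. Now Lemma~\ref{lem:remainder},
with $x=x_k$ and $z=x_{k+1}$, and the Cauchy--Schwarz inequality yield
\begin{align*}
  \lambda_{k+1}^2=v^T\nabla f(x_{k+1})
  &\overset{\eqref{eq:remainder}}{\le}
    \frac M2r^2\lambda_{k+1}-\alpha_k\,v^TH_kd\\
  &\;\le\;\Bigl[\frac M2r^2+\alpha_kr\Bigl(1+\frac M2r\Bigr)\Bigr]\lambda_{k+1}
  =\Bigl(\alpha_k+\frac M2\lambda_k\Bigr)r\,\lambda_{k+1}.
\end{align*}
This implies \eqref{eq:main}, which is trivial when $\lambda_{k+1}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TP}]
Write $s:=M\lambda_k$. For $\alpha_k=0$ and $\alpha_k=s$, inequality
\eqref{eq:main} becomes, respectively,
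\begin{equation}\label{eq:rates}
  \lambda_{k+1}\le\frac12\,M\lambda_k^2
  \qquad\text{and}\qquad
  \lambda_{k+1}\le\frac{3}{2+2s}\,M\lambda_k^2 .
\end{equation}
The first bound implies \eqref{eq:TPpure}. The second implies both
inequalities of \eqref{eq:TPdamped}: the square root there lies between $1$
and $\sqrt2$, and $2(1+s)\le2+3s\le2(1+s)^2$ gives
\[
  \frac{3}{2+2s}\le\frac{3+3s}{2+3s}\le\frac32 . \qedhere
\]
\end{proof}

The proof is complete, and we now compare it with the earlier ones. The
argument of \cite{TP25} has four steps. It expresses the new gradient through
the averaged Hessian, for which it quotes two-sided bounds from \cite{RN21}. It
turns these into a bound on a product of three matrices by an eigenvalue
decomposition. It changes the dual norm from $x_k$ to $x_{k+1}$. Finally, it
resolves a maximum of two expressions for each choice of $\alpha_k$. One can
shorten this by following the scheme of \cite[Lemmas~4 and~5]{HKP22}, that is,
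by bounding the new gradient in the old dual norm and then changing the norm.
Starting from \eqref{eq:ssc}, that route still passes from quadratic forms to
an operator norm, integrates along the step and compares inverse Hessians, and
it retains the factor $\sqrt{1+Mr}$.

In our proof, \eqref{eq:ssc} is applied twice, each time to a single vector, so
only scalar inequalities are needed. For the pure method one application
suffices, since the first bound in \eqref{eq:rates} is just
\eqref{eq:remainder} at the Newton step. The other application, the comparison
$H_k\preceq(1+Mr)H_{k+1}$, is the substitution made in
\cite[Lemma~4.2]{RN21}, and it serves only the damping term. The saving comes
from a change of roles. The earlier proofs compare Hessians at points that
differ by a multiple of the step $d$. Lemma~\ref{lem:remainder} compares them
at points that differ by a multiple of the test vector $v$, which places $v$ in
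the freely chosen norm $\|\cdot\|_z$.

The resulting estimate is also stronger. The right-hand side of
\eqref{eq:main} already occurs in \cite[Lemma~4.3]{RN21}. That lemma treats
more general Hessian approximations, and for the step \eqref{eq:newton} it gives
\eqref{eq:main} with an additional factor $1+\frac M2\lambda_k$, provided that
$M\lambda_k\le2$. Without this factor, a nonzero decrement decreases whenever
$\lambda_k<2/M$, whatever the damping parameter. For the pure method, induction
on \eqref{eq:rates} gives
\[
  \lambda_k\le\frac2M\Bigl(\frac{M\lambda_0}{2}\Bigr)^{2^k}.
\]
Quadratic convergence therefore holds for $\lambda_0<2/M$, compared with
$\lambda_0\le1.31/M$ in \cite{TP25}.

As $\lambda_k\to0$, the coefficients in \eqref{eq:rates} tend to $\frac12$ and
$\frac32$, as do those in \eqref{eq:TPpure} and in the first bound of
\eqref{eq:TPdamped}. Neither value can be lowered. Consider
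$f(x)=\frac12x^2+\frac M6|x|^3$ on $\R$. Its second derivative $1+M|x|$ is at
least $1$ and is $M$-Lipschitz, so \eqref{eq:ssc} holds. As $x\downarrow0$,
\[
  \lambda(x)=x+O(x^2)
  \qquad\text{and}\qquad
  \frac{f'(x)}{f''(x)}=x-\frac M2x^2+O(x^3).
\]
A step from $x_0>0$ with $\alpha_0=cM\lambda_0$, where $c\in\{0,1\}$, thus
leads to $x_1=(c+\frac12)Mx_0^2+O(x_0^3)$. Hence
$\lambda_1/(M\lambda_0^2)\to c+\frac12$ as $x_0\downarrow0$.

\section{Conclusions}

Strong self-concordance controls the linearization error of the gradient in
the local norm of any point, and in particular in that of the next iterate.
This observation reduces the rates of Tsipinakis and Parpas to the one-variable
Taylor formula and the Cauchy--Schwarz inequality, under the same hypotheses.
The argument treats all damping parameters together and extends the guaranteed
region of quadratic convergence of the pure method to $\lambda<2/M$.

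\end{document}
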